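# How much can a few lifted flow covers achieve? Tight bounds for mixed knapsack problems with GUB constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Angulo, Espinoza and Palma lifted generalized flow cover inequalities for the semi-continuous knapsack set with generalized upper bound (GUB) constraints, and found that a handful of these cuts is effective in practice. We determine what $s$ such cuts can achieve in the worst case. We minimize a non-negative cost, assume integer data with no range exceeding the capacity $b$, and admit covers without a continuous part. With the best $s$ cuts for the objective, the worst-case integrality ratio is $(1+o(1))\lambda/\ln\lambda$ as $\lambda=(\ln b)/s\to\infty$. With $N$ GUB constraints and unrestricted capacity, it lies between $(N-1)/s$ and $(N-1)/s+2$. With all the cuts, its supremum over all instances is 2. The upper bounds need only a weak form of sequence-independent lifting. The lower bounds hold for every valid up-lifting, even when the seed may be any non-trivial facet on at most one element per GUB. We also show that minimal covers give no finite ratio, already for three GUB constraints.

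**Keywords** Knapsack problem · Generalized upper bounds · Sequence-independent lifting · Integrality gap

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

A machine with several operating ranges can be modelled by one semi-continuous variable per range and a GUB constraint that selects at most one of them. Coupling several machines by a single row gives the semi-continuous knapsack problem with GUB constraints. Meeting an electricity demand at minimum piecewise linear cost is a problem of this form.

Angulo, Espinoza and Palma [1] generate cuts for this set by keeping at most one element of each GUB, writing a generalized flow cover (GFC) inequality, and lifting it with a superadditive function. In their experiments, fewer than three cuts close more than half of the root gap on average. They ask whether several complementary seeds should be used together, and whether minimal covers suffice.

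We study how far this approach can be taken with more cuts, better lifting or better seeds. Our measure is the ratio of the optimal value to the linear programming (LP) bound, for non-negative costs. Under the conventions of Sect. 2, the worst-case ratios are as follows.

| Inequalities added to the LP | Worst-case ratio |
|---|---|
| All GFC inequalities, without lifting | $\Omega(b)$ |
| The best single lifted GFC inequality | $(1+o(1))\ln b/\ln\ln b$ |
| The best $s$, as $\lambda=(\ln b)/s\to\infty$ | $(1+o(1))\lambda/\ln\lambda$ |
| The best $s$, with $N$ GUBs | between $(N-1)/s$ and $(N-1)/s+2$ |
| All lifted GFC inequalities, with $N$ GUBs | between $2-2/N$ and $2$ |
| All liftings of minimal covers, $N\ge3$ | unbounded |

Thus one well-chosen cut improves the worst case exponentially, but any fixed ratio above 2 takes $\Theta(\log b)$ cuts. The four middle rows remain true if the lifting of [1] is replaced by exact simultaneous lifting, and the seeds by arbitrary non-trivial facets of the same faces.

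Section 2 fixes the notation, reviews earlier work and defines a weak and a strong class of cuts. Section 3 proves upper bounds for the weak class. Section 4 constructs matching instances for the strong class. Section 5 lists open questions.

## 2 Definitions and basic results

We first describe the set and the objective in terms of the state of each GUB. We then place the inequalities of [1] between two classes that are easier to analyze.

### 2.1 The problem

Let $M$ be partitioned into sets $M_g$, $g\in G$, with $N=|G|\ge2$. The set of interest is

$$X_G=\Big\{(x,y)\in\{0,1\}^M\times[0,1]^M:\ \sum_{k\in M}(a_kx_k+m_ky_k)\le b,\ \ y\le x,\ \ x(M_g)\le1\ \ \forall g\in G\Big\},$$

where $x(S)=\sum_{k\in S}x_k$. We assume that $a_k,m_k\ge0$ and $b\ge1$ are integers with $a_k+m_k\le b$. The variable $y_k$ is omitted when $m_k=0$. The *range* of $k$ is $I_k=[a_k,a_k+m_k]$.

Give each GUB an additional *idle* element, with range $\{0\}$ and variable $1-x(M_g)$. A *state* of $g$ is a pair $\sigma=(k,t)$, where $k$ is an element of $g$, possibly idle, and $t\in I_k$. Its *weight* is $t(\sigma)=t$. It is an *end state* if $t$ is an endpoint of $I_k$. The points of $X_G$ are the choices of one state per GUB with total weight at most $b$.

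A *state function* $\pi$ assigns a number to every state and is affine in $t$ on each range. At a point of the LP relaxation, put $t_k=a_k+m_ky_k/x_k$, or $t_k=a_k$ if $x_k=0$, and define

$$\pi[x,y]=\sum_k x_k\,\pi(k,t_k),$$

with idle elements included in the sum. This is an affine function of $(x,y)$, and every affine function can be written in this way.

We minimize $c[x,y]$ for a **non-negative** state function $c$, and assume that the optimal value $\mathrm{OPT}$ is positive. This includes dispatch problems. If outputs $u_g$ must add up to at least a demand $D$, take weights $U-u_g$ and $b=NU-D$ for a large $U$, and give the idle elements a prohibitive cost.

For a class $\mathcal A$ of valid inequalities, let $z_s(\mathcal A)$ be the supremum of the LP bounds obtained by adding at most $s\ge1$ members of $\mathcal A$. Let $z_\infty(\mathcal A)$ be the bound obtained by adding all of them. The *ratio* is $\mathrm{OPT}/z_s(\mathcal A)$. Some restriction on $\mathcal A$ is necessary, because $c[x,y]\ge\mathrm{OPT}$ is itself valid.

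### 2.2 Literature review

GFC inequalities are due to Van Roy and Wolsey [11]. Gu, Nemhauser and Savelsbergh [9] developed superadditive lifting for flow covers, and [1] extended it to $X_G$. Goemans [8] compared classes of inequalities by worst-case ratios over non-negative costs.

For the binary minimum knapsack problem, Carr et al. [4] proved that all knapsack cover inequalities together give ratio 2. Carnes and Shmoys [3] gave a primal-dual proof and extended it to single-demand facility location using flow covers. Fielbaum, Morales and Verschae [7] obtained a $(2+\varepsilon)$-approximation for non-linear costs from a different formulation. The factor 2 below is the counterpart of these results for the cuts of [1]. Faenza et al. [5] showed that bounded-pitch inequalities do not improve the factor in the binary case. Letchford and Souli [10] studied the lifting of knapsack cover inequalities.

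The number of inequalities in an approximate knapsack formulation is studied in [2, 6], where one formulation must serve all objectives. Here the cuts may depend on the objective. We know of no earlier tight trade-off between their number and the ratio, even in the binary case. Our ascent procedure builds on the primal-dual idea of [3]. Measuring progress by the relative decrease of a residual demand is familiar from the analysis of greedy covering [12].

### 2.3 Two classes of lifted inequalities

A *cover* selects one end state in every GUB, with weights $\xi_g$ and *excess* $\Gamma=\sum_g\xi_g-b>0$. We denote it by $\xi$. Let $C$ be the set of selected non-idle elements, and let $C_U$ contain those with $m_k>0$ that are selected at their upper end. Put $\gamma_g=\min\{1,\xi_g/\Gamma\}$, and write $\gamma_k$ and $\xi_k$ for these values when $k\in C\cap M_g$. The GFC inequality of the cover is

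$$\sum_{k\in C}\gamma_k(1-x_k)+\sum_{k\in C_U}\frac{m_k}{\Gamma}(x_k-y_k)\ge1.\tag{1}$$

Unlike [1], we allow $C_U=\emptyset$. Otherwise a binary instance would have no cover.

**The strong class.** For $C\subseteq M$ with at most one element per GUB, let $X_C$ be obtained from $X_G$ by fixing the variables of $M\setminus C$ to zero. A *seed* on $C$ is either an inequality (1) or a facet-defining inequality of $\operatorname{conv}(X_C)$ other than the bounds $0\le y_k\le x_k\le1$. The class $\mathcal E$ consists of all inequalities valid for $X_G$ whose restriction to some $X_C$ is a seed. It contains every sequential or simultaneous up-lifting of every seed.

**The weak class.** For a cover $\xi$, define

$$\psi_g(t)=\min\{1,(\xi_g-t)^+/\Gamma\}.$$

A *ramp cut* is an inequality $\pi[x,y]\ge1$, where the state function $\pi$ satisfies the following in each GUB $g$:

- $\pi=\gamma_g$ on the idle state;
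- $\pi(k,t)=(\xi_g-t)^+/\Gamma$ for $k\in C$;
- $\pi(k,t)\ge\psi_g(t)$ for all other elements.

The second expression is affine on $I_k$, since $\xi_g$ is an endpoint. Let $\mathcal R$ be the class of ramp cuts.

**Proposition 1** *We have $\mathcal R\subseteq\mathcal E$. The coefficients of every ramp cut satisfy the sequence-independent lifting condition of [1, Corollary 1].*

*Proof* Feasible weights $t_g$ satisfy $\sum_g(\xi_g-t_g)^+\ge\Gamma$, so $\sum_g\psi_g(t_g)\ge1$. Since $\pi\ge\psi_g$ on all states, the cut is valid. Its restriction to $X_C$ is (1).

In the notation of [1], an element $k\in M_g\setminus C$ has lifting term $\gamma_g-\pi(k,t)$. The condition is that this term be at most

$$\tilde f(t,e_g)=\gamma_g-1+\min\Big\{\sum_l v_l+\frac w\Gamma:\ \sum_l\xi_lv_l+w\ge t+\Gamma-\xi_g,\ \ v\text{ binary},\ w\ge0\Big\},$$

where $l$ runs over the elements of $C\setminus M_g$ with $\xi_l>\Gamma$. The minimum is at least $\min\{1,(t+\Gamma-\xi_g)^+/\Gamma\}=1-\psi_g(t)$. Hence $\tilde f(t,e_g)\ge\gamma_g-\pi(k,t)$. ∎

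Upper bounds for $\mathcal R$ and lower bounds for $\mathcal E$ therefore both apply to the lifted inequalities of [1], with $C_U=\emptyset$ admitted.

## 3 Guarantees for a small number of cuts

This section bounds $\mathrm{OPT}/z_s(\mathcal R)$, first in terms of $b$ and then in terms of $N$. Both proofs use a Lagrangian bound built from a decreasing sequence of covers.

Subtracting the smallest cost in each GUB lowers $\mathrm{OPT}$ and all LP bounds by the same amount. If the new optimal value is zero, the original ratio is 1. Otherwise the ratio does not decrease. We may thus assume that every GUB has an end state $o_g$ of cost zero. Since $\mathrm{OPT}>0$, these states form a cover.

### 3.1 A Lagrangian bound

The *envelope* $\varphi$ of a cover is defined as follows. For $k\in C\cap M_g$, it equals $(\xi_g-t)^+/\Gamma$. On every other range of $g$, it is the least concave majorant of $\psi_g$. The only concave kink of $\psi_g$ is at $\xi_g-\Gamma$, which gives three properties.

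- **(E1)** On each range, $\varphi$ is non-negative, concave and piecewise affine. Its only possible interior breakpoint is $t=\xi_g-\Gamma$.
- **(E2)** At an end state with $t\ge\xi_g-\Gamma$, we have $\varphi=(\xi_g-t)^+/\Gamma$.
- **(E3)** We have $\varphi(k,t)\le1$, unless $k\in C_U$ and $t<\xi_g-\Gamma$.

Consider covers $\xi^1,\dots,\xi^\ell$ with excesses $\Gamma_j$ and envelopes $\varphi^j$. We regard them as rows with right-hand sides $\beta_j=1$. The knapsack constraint is row 0, written as $\varphi^0[x,y]\ge\beta_0$ with $\varphi^0=1-t/b\in[0,1]$ and $\beta_0=N-1$. For multipliers $\mu_j\ge0$, put

$$d=c-\sum_{j=0}^\ell\mu_j\varphi^j,\qquad L=\sum_{j=0}^\ell\mu_j\beta_j+\sum_{g\in G}\ \min_{\sigma\text{ a state of }g}d(\sigma).$$

The reduced cost $d$ is convex on each range.

**Lemma 1** *If $\ell\le s$, then $L\le z_s(\mathcal R)$.*

*Proof* Fix an element $k$. On $I_k$, each $\varphi^j$ is the minimum of its one or two affine pieces. By the minimax theorem, there are convex combinations $\pi^j(k,\cdot)$ of these pieces such that $c-\sum_j\mu_j\pi^j$ and $d$ have the same minimum on $I_k$.

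Doing this for every $k$ gives $\pi^0=\varphi^0$ and one ramp cut $\pi^j$ for each cover. A point of the LP relaxation that satisfies these cuts has

$$c[x,y]=\Big(c-\sum_j\mu_j\pi^j\Big)[x,y]+\sum_j\mu_j\pi^j[x,y]\ge L.\qquad∎$$

A state of $g$ is *closing* for a cover $\xi$ if its weight is at most $\xi_g-\Gamma$. Substituting a closing state in the cover gives a feasible solution. Substituting a non-closing end state gives another cover.

**Lemma 2** *Let $\xi$ be a cover with $\xi\le\xi^j$ componentwise for $j=1,\dots,\ell$.*

1. *Every interior breakpoint of an envelope $\varphi^j$ is closing for $\xi$.*
2. *If $\sigma_g$, $g\in G$, are end states with $t(\sigma_g)\ge\xi_g$, then $\sum_g\varphi^j(\sigma_g)<\beta_j$ for $j=0,\dots,\ell$.*
3. *Fix $g$. Suppose that $d\le\delta$ at some closing state of $g$, and at every state of $g$ selected by one of $\xi^1,\dots,\xi^\ell$. Then $g$ has a closing state of cost at most $\delta+\sum_{j=0}^\ell\mu_j$.*

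*Proof* For $j\ge1$ we have

$$\xi^j_g-\Gamma_j=b-\sum_{h\ne g}\xi^j_h\ \le\ b-\sum_{h\ne g}\xi_h=\xi_g-\Gamma.\tag{2}$$

Together with (E1), this proves part 1.

In part 2, (E2) and (2) give $\varphi^j(\sigma_g)\le(\xi^j_g-\xi_g)/\Gamma_j$ for $j\ge1$. These bounds add up to $1-\Gamma/\Gamma_j<1$. For $j=0$, use $\sum_gt(\sigma_g)>b$.

For part 3, let $(k,t)$ be the given closing state. If $\varphi^j(k,t)\le1$ for all $j$, this state has the required cost. Otherwise, by (E3), some cover $\xi^j$ selects the upper end of $I_k$. Put $t^*=\xi_g-\Gamma$, so that $t\le t^*<\xi^j_g$. Convexity gives $d(k,t^*)\le\delta$. By (2) and (E3), every row has coefficient at most 1 at $(k,t^*)$. Hence $(k,t^*)$ is the required state. ∎

### 3.2 A bound in terms of the capacity

**Theorem 1** *The ratio $r=\mathrm{OPT}/z_s(\mathcal R)$ is finite. For every positive integer $p<r$,*

$$(r-1)(r-2)\cdots(r-p)\le b^{1/s}.\tag{3}$$

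*In particular, $r\le1+b^{1/s}$.*

The idea is that if $s$ cuts cannot raise the bound above $z$, then at a cost of at most $z$ we can make the excess of a cover much smaller. This can be repeated almost $r$ times, yet the excess remains a positive integer.

*Proof* Take any $z>0$ with $z\ge z_s(\mathcal R)$. We prove (3) for $r=\mathrm{OPT}/z$. This also excludes $z_s(\mathcal R)=0$, by letting $z\to0$. Fix numbers $Y_i$ with $0<Y_i<(r-i)z$ for $i=1,\dots,p$.

*The procedure.* We maintain a current cover $\xi$, initially $(o_g)_{g\in G}$, and run $p$ phases of $s$ steps each. In every GUB we also maintain a *marker* $\sigma_g$, which is a minimizer of $d$. At the start of a phase, all rows are discarded and the markers are reset to $o_g$, so $d=c$ and $L=0$. The current cover is kept.

Each step opens one row. In the first step of the first phase, this is the knapsack row, and we set $\Gamma'=b$. In every other step, it is the envelope of the cover $\xi'$ that is current at the start of the step, and $\Gamma'$ is the excess of $\xi'$.

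During a step of phase $i$, raise the multiplier of the open row continuously from 0 to $Y_i/s$. The minimum of $d$ in each GUB is always attained among the finitely many end states and envelope breakpoints. The markers can therefore be kept optimal by finitely many *moves*. A move replaces one marker by a tied minimizer from this finite set that has a strictly larger coefficient in the open row.

If a move would reach a state that is closing for the current cover, stop. Otherwise, the new marker also replaces the state of its GUB in the current cover.

*Invariants.* We claim that the markers are end states with $t(\sigma_g)\ge\xi_g$, and that every move lowers a weight of the cover. The first assertion holds at a reset, because $\xi_g\le t(o_g)$. By Lemma 2(1), a move that does not stop the procedure reaches an end state.

In the knapsack step, the markers are the states of the cover, and a larger coefficient means a smaller weight. In any other step, the marker of $g$ has coefficient $(\xi'_g-\xi_g)/\Gamma'$ in the open row. Indeed, both quantities are zero at the start, and they agree after each move by (E2). By (E2) and (2), a non-closing end state with a larger coefficient has weight below $\xi_g$. This proves the claim.

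The same calculation shows that, in both kinds of step, $L$ increases with the open multiplier at the rate

$$\beta_j-\sum_g\varphi^j(\sigma_g)=\Gamma/\Gamma',\tag{4}$$

where $j$ is the open row and $\Gamma$ is the current excess. Moreover, Lemmas 1 and 2(2) give, at all times,

$$\sum_gc(\sigma_g)=L-\sum_j\mu_j\Big(\beta_j-\sum_g\varphi^j(\sigma_g)\Big)\le L\le z.\tag{5}$$

*The procedure never stops early.* Suppose that it stops in phase $i$, at a closing state of GUB $g$. For each GUB $h$, let $P_h$ be the total cost of its markers at the ends of phases $1,\dots,i-1$. By (5), $\sum_hP_h\le(i-1)z$.

The cover state of $h$ inherited by phase $i$ is $o_h$ or one of those markers, so it costs at most $P_h$. The current cover state of $h$ is the inherited state or the current marker. It therefore costs at most $P_h+c(\sigma_h)$.

Every minimizer of $d$ in $g$ has $d\le d(o_g)\le0$, and $d$ does not increase during a phase. Hence $d\le P_g$ at the closing state, and at every state of $g$ selected by a cover in this phase. Lemma 2(3) gives a closing state of cost at most $P_g+Y_i$. Substituting it in the current cover yields a feasible solution of cost at most

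$$Y_i+\sum_hP_h+\sum_hc(\sigma_h)\le Y_i+iz<rz=\mathrm{OPT},$$

a contradiction.

*Counting.* Let $\Gamma''$ be the excess at the end of a step. By (4), a step of phase $i$ increases $L$ by at least $(Y_i/s)\,\Gamma''/\Gamma'$. Since $L\le z$, the $s$ quotients $\Gamma''/\Gamma'$ of this phase have arithmetic mean at most $z/Y_i$. Their product is thus at most $(z/Y_i)^s$.

The product over all steps telescopes to the final excess divided by $b$. The final excess is a positive integer, so

$$\frac1b\le\prod_{i=1}^p\Big(\frac z{Y_i}\Big)^s.$$

Letting $Y_i\to(r-i)z$ proves (3). ∎

### 3.3 A bound in terms of the number of GUBs

**Theorem 2** *We have $\mathrm{OPT}/z_s(\mathcal R)\le2+(N-1)/s$.*

*Proof* Fix $0<\mu<\mathrm{OPT}/(2s+N-1)$. We accept $s$ covers, with repetitions allowed, and give each the multiplier $\mu$. The knapsack row has multiplier zero. The current cover is initially $(o_g)_{g\in G}$. We maintain two properties: $d\ge0$ everywhere, and $d\le\mu$ at every state selected so far.

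Suppose that $i-1<s$ covers have been accepted. Let $\varphi$ be the envelope of the current cover $\xi$, and put $d'=d-\mu\varphi$. If $d'\ge0$, accept $\xi$. Otherwise, $d'(\tau)<0$ at some end state or breakpoint $\tau$ of a GUB $g$.

If $\tau$ were closing, Lemma 2(3) applied to $d'$ with $\delta=\mu$ would give a closing state of cost at most $(i+1)\mu$. By the second property and Lemma 2(2), the other states of the cover cost at most $(N-1)\mu+(i-1)\mu$ in total. We would obtain a feasible solution of cost at most $(2i+N-1)\mu<\mathrm{OPT}$.

So $\tau$ is not closing, and it is an end state by Lemma 2(1). Since $0\le d(\tau)<\mu\varphi(\tau)$, property (E2) gives $t(\tau)<\xi_g$ and $d(\tau)<\mu$. Substitute $\tau$ in the cover and try again.

Each substitution lowers a weight, so $s$ covers are eventually accepted. Lemma 1 then gives $z_s(\mathcal R)\ge s\mu$. Let $\mu$ tend to its upper limit. ∎

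## 4 Worst-case instances

We now show that the much larger class $\mathcal E$ has essentially the same worst case. We then show that both lifting and non-minimal covers are needed for the guarantees of Sect. 3.

### 4.1 The number of cuts

**Proposition 2** *For integers $q\ge2$, $n\ge1$ and $b\ge q^{n+1}$, there is an instance with capacity $b$ and $n+1$ GUBs such that, for every $s$,*

$$\frac{z_s(\mathcal E)}{\mathrm{OPT}}\le\frac sn+\frac1q.$$

*Proof* Take binary elements $0,1,\dots,n$, each in its own GUB, with

$$a_0=b-1,\qquad a_1=q,\qquad a_j=q^j-q^{j-1}\quad(2\le j\le n).$$

For $j\ge1$ we have $a_j\ge2$ and $a_1+\dots+a_j=q^j$. The feasible sets are therefore $\{0\}$ and the subsets of $\{1,\dots,n\}$. With the cost $n(1-x_0)+\sum_{j=1}^n(1-x_j)$, we have $\mathrm{OPT}=n$.

The covers have $C=\{0\}\cup S$, with $\emptyset\ne S\subseteq\{1,\dots,n\}$ and $\Gamma=a(S)-1$. Each $\operatorname{conv}(X_C)$ is a cube or the stable set polytope of a star. Its only non-trivial facets are $x_0+x_j\le1$, and these are the GFC inequalities with $S=\{j\}$. So every member of $\mathcal E$ has the form

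$$(1-x_0)+\sum_{j\in S}\gamma_j(1-x_j)\ge1+\sum_{l\notin C}\alpha_lx_l.\tag{6}$$

The set $S\cup\{l\}$ is feasible, which forces $\alpha_l\le0$. Moreover, the largest index $j$ in $S$ satisfies $\Gamma<q^j$, and hence $\gamma_j\ge1-1/q$.

Given at most $s$ inequalities (6), put $x_0=1-1/q$. Put $x_j=0$ if $j$ is the largest index of one of their sets $S$, and $x_j=1$ otherwise. This point satisfies the given inequalities. Its weight is at most $b-b/q+q^n\le b$, and its cost is at most $n/q+s$. ∎

The initial LP bound is non-negative. Hence $s/n+1/q$ also bounds the fraction of the root gap that $s$ cuts can close, which is one of the measures used in [1].

Combining the construction with Sect. 3 gives our main result.

**Theorem 3** *Let $\mathcal R\subseteq\mathcal A\subseteq\mathcal E$.*

1. *Over instances with capacity $b$, the supremum of $\mathrm{OPT}/z_s(\mathcal A)$ is $(1+o(1))\lambda/\ln\lambda$ as $\lambda=(\ln b)/s\to\infty$, uniformly in $s$.*
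2. *For each fixed $\rho>2$, the least $s$ that guarantees ratio at most $\rho$ on all instances with capacity $b$ is $\Theta(\log b)$.*
3. *Over instances with $N$ GUBs, the supremum of $\mathrm{OPT}/z_s(\mathcal A)$ lies between $(N-1)/s$ and $(N-1)/s+2$.*

*Proof* For part 1, let $r>2$ be a ratio for $\mathcal R$. Taking $p=\lceil r\rceil-2$ in (3) gives $p!\le e^\lambda$. By Stirling's formula, $r\le(1+o(1))\lambda/\ln\lambda$.

Conversely, use Proposition 2 with $q=\lceil\lambda\rceil$ and $n=\lfloor\log_qb\rfloor-1$. Then $n/s\ge\lambda/\ln q-2$, so

$$\frac sn+\frac1q\le(1+o(1))\frac{\ln\lambda}{\lambda}.$$

For part 2, Theorem 1 shows that $s\ge\ln b/\ln(\rho-1)$ suffices. With $q=\lceil2\rho\rceil$ and $n=\lfloor\log_qb\rfloor-1$, Proposition 2 shows that $s\ge n/(2\rho)$ is necessary.

Part 3 follows from Theorem 2, and from Proposition 2 with $n=N-1$ and $q\to\infty$. ∎

### 4.2 The limits of lifting

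The next instance adapts the standard tight example for knapsack cover inequalities [4], in which any two items meet the demand and one item almost does. We add continuous ranges that prevent exact lifting from exploiting this structure.

**Theorem 4** *Every instance satisfies $\mathrm{OPT}\le2z_\infty(\mathcal R)$. For every $N\ge2$, there is an instance with $N$ identical GUBs, each with two disjoint ranges, for which*

$$\mathrm{OPT}\ge\Big(2-\frac2N\Big)z_\infty(\mathcal E).$$

*Proof* The first statement follows from Theorem 2 as $s\to\infty$.

For the second, let $b=2N(N-1)$. Each GUB has an *interval element*, with range $[N,2N]$ and cost $2N-t$, and a *point element*, with weight 1 and cost 1. The idle state costs 2.

A feasible solution must shed weight $2N$ from the maximum $2N^2$. An idle state, or two point elements, does this at cost 2. With no idle state and one point element, the intervals must shed one more unit, so the cost is at least 2. With intervals only, the cost is at least $2N$. Thus $\mathrm{OPT}=2$.

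Define a fractional point by giving mass $1/(N-1)$ to the point element of each GUB, and the remaining mass to the upper end of its interval. It sheds weight $N(2N-1)/(N-1)\ge2N$ and costs $N/(N-1)$. We show that it satisfies $\mathcal E$.

In this instance every seed is a GFC inequality, as we verify in the Appendix. In every cover, all GUBs except possibly one select weight $2N$. The remaining GUB selects weight $2N$, $N$ or $1$, and $\Gamma$ equals this weight. Hence all $\gamma_g$ equal 1.

Write a lifted inequality as $\pi[x,y]\ge1$. Then $\pi=1$ on idle states, and $\pi=(\xi_g-t)^+/\Gamma$ on selected elements. There are two cases.

*Case 1: all GUBs select weight $2N$.* Use the point element in one GUB, weight $2N-1$ in a second, and weight $2N$ in the others. This is feasible, so every point element has $\pi\ge1-1/(2N)$. At the fractional point, the left-hand side is at least $(2N-1)/(2N-2)>1$.

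*Case 2: GUB $h$ selects weight $N$ or $1$.* The point element of each $g\ne h$ is closing, so it has $\pi\ge1$. These $N-1$ elements contribute at least 1. Any state of $h$ is feasible when one other GUB is idle and the rest have weight $2N$. Therefore $\pi\ge0$ on the states of $h$, and the inequality holds. ∎

Better lifting thus cannot improve the factor 2. Without lifting, however, the ratio can be linear in the capacity.

**Proposition 3** *For odd $b\ge5$, there is an instance with two GUBs on which the inequalities (1), all together but unlifted, leave ratio at least $(b+2)/4$.*

*Proof* Write $b=2K+1$. Give each GUB two binary elements, with weights $K+1$ and $K+2$ and cost zero. Idle states cost 1, so $\mathrm{OPT}=1$.

Every inequality (1) has the form $x_k+x_l\le1$. Setting all four variables to $b/(2b+4)$ satisfies these inequalities and the LP relaxation, at cost $4/(b+2)$. ∎

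### 4.3 Minimal covers

Call $k\in C$ *small* if $\xi_k<\Gamma$. Removing a small element leaves a cover, so a cover is minimal exactly when it has no small element. The authors of [1] ask whether such elements are worth including. The next result shows that a bounded ratio can require $N-1$ of them in a single cover.

**Proposition 4** *For every $N\ge3$, the class of all valid up-liftings of GFC inequalities with at most $N-2$ small elements has unbounded ratio on instances with $N$ GUBs.*

*Proof* Let $n=N-1$ and $K\ge2$, and put each element in its own GUB. Element 0 is binary with weight $(K+1)^2$. Elements $1,\dots,n$ have range $[0,K]$. Let

$$b=(K+1)^2+(n-1)K-1.$$

Omitting element 0 costs $K+1$, and using it costs nothing. In the other GUBs, a state of weight $t$ costs $K-t$. Then $\mathrm{OPT}=K+1$.

Every cover contains element 0 and has $|C_U|\ge n-1$. If $|C_U|=n$, then $\Gamma=K+1$ and $n$ elements are small, so this cover is excluded. The remaining covers have $|C_U|=n-1$ and $\Gamma=1$.

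Let $\pi[x,y]\ge1$ be a lifting of one of them, and let $l\ge1$ be the element outside $C_U$. Omit element 0, put the elements of $C_U$ at weight $K$, and give $l$ any state. This is feasible, so $\pi\ge0$ on the states of $l$. Thus the lifting is implied by its seed and the bounds.

Now take $x_0=1-1/(K+1)$. Use elements 1 and 2 at weight $K-1$, and elements $3,\dots,n$ at weight $K$. The total weight is $b-2$. Every remaining seed is satisfied, because its set $C_U$ contains 1 or 2. The cost is 3, so the ratio is at least $(K+1)/3$. ∎

## 5 Final comments

For non-negative costs, the worst case of the approach in [1] is governed by the number of covers and by whether small elements are allowed. A weak sequence-independent lifting already attains the asymptotic ratios of exact lifting from arbitrary non-trivial facet seeds. Complementary seeds and non-minimal covers are both indispensable.

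Our upper bounds concern the best cuts for a given objective. They do not analyze the separation heuristic of [1], and they do not guarantee a fraction of the root gap. The following questions remain open.

- Does a cutting loop that always adds a most violated lifted GFC inequality reach a constant ratio in $O(\log b)$ rounds?
- Theorem 1 gives ratio $2+\varepsilon$ with $O(\varepsilon^{-1}\log b)$ cuts, for $0<\varepsilon\le1$. Is the dependence on $\varepsilon$ necessary?
- What is the exact ratio of the full class for a fixed number of GUBs?

## Appendix: The seeds in Theorem 4

Each $\operatorname{conv}(X_C)$ is full-dimensional. It therefore suffices to show that the bounds and the GFC inequalities on $C$ describe it.

If $C$ misses a GUB or contains two point elements, the knapsack constraint is redundant and the bounds suffice. Otherwise, let $S$ be the set of interval elements in $C$. Put $\Gamma_0=2N$ if $S=C$, and $\Gamma_0=1$ if not.

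Use the variables $v_k=1-x_k$ for $k\in C$ and $u_k=N(x_k-y_k)$ for $k\in S$, and let $V=v(C)$. The bounds become $0\le v_k\le1$ and $0\le u_k\le N(1-v_k)$. A point within these bounds and with binary $v$ is feasible exactly when $v\ne0$ or $u(S)\ge\Gamma_0$. The GFC inequalities are

$$u(S\setminus T)\ge(\Gamma_0-N|T|)(1-V)\qquad\text{for }T\subseteq S\text{ with }N|T|<\Gamma_0.\tag{7}$$

Let $(v,u)$ satisfy the bounds and (7).

*Case 1: $V\ge1$.* Then $v$ is a convex combination of non-zero binary vectors. In each such vector, give $k\in S$ the continuous value $u_k/(1-v_k)$ if its binary coordinate is zero, and the value 0 otherwise. These points are feasible and average to $(v,u)$.

*Case 2: $V<1$.* Put $u'_k=\min\{u_k,N(1-V)\}$ and $T=\{k\in S:u'_k<u_k\}$. Then $u'(S)\ge\Gamma_0(1-V)$. This follows from (7) when $N|T|<\Gamma_0$, and is immediate otherwise.

Give weight $1-V$ to the feasible point $(0,u'/(1-V))$. For each $l\in C$, give weight $v_l$ to a point whose binary part is the unit vector $e_l$. For $k\in S$, the points with $l\ne k$ have total weight $V-v_k$, and

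$$u_k-u'_k\le N(V-v_k).$$

The remainder $u_k-u'_k$ can therefore be distributed among these points with values at most $N$. This expresses $(v,u)$ as a convex combination of feasible points. ∎

## References

1. Angulo, A., Espinoza, D., Palma, R.: Sequence independent lifting for mixed knapsack problems with GUB constraints. Math. Program. **154**, 55–80 (2015)
2. Bazzi, A., Fiorini, S., Huang, S., Svensson, O.: Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737 (2016)
3. Carnes, T., Shmoys, D.B.: Primal-dual schema for capacitated covering problems. Math. Program. **153**, 289–308 (2015)
4. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA, pp. 106–115 (2000)
5. Faenza, Y., Malinović, I., Mastrolilli, M., Svensson, O.: On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850 (2018)
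6. Faenza, Y., Sanità, L.: On the existence of compact ε-approximated formulations for knapsack in the original space. Oper. Res. Lett. **43**, 339–342 (2015)
7. Fielbaum, A., Morales, I., Verschae, J.: A water-filling primal-dual algorithm for approximating non-linear covering problems. In: Proceedings of ICALP (2020)
8. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
9. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Lifted flow cover inequalities for mixed 0–1 integer programs. Math. Program. **85**, 439–467 (1999)
10. Letchford, A.N., Souli, G.: Lifting the knapsack cover inequalities for the knapsack polytope. Oper. Res. Lett. **48**, 607–611 (2020)
11. Van Roy, T.J., Wolsey, L.A.: Valid inequalities for mixed 0–1 programs. Discrete Appl. Math. **14**, 199–213 (1986)
12. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica **2**, 385–393 (1982)
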